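# Sharp Ambiguity Counts for Learning Dirichlet-to-Neumann Maps from One Cauchy Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators for Dirichlet-to-Neumann (DtN) maps are trained on a few Dirichlet–Neumann pairs per geometry and then applied to new boundary data. We ask how much of the operator such pairs determine by themselves, for the parameterized planar DtN maps of Ling, Ying and Zhou. Consider one nondegenerate pair whose Dirichlet datum has $n$ local maxima. The signs of the Neumann datum at the $2n$ extrema determine an integer $m\le n-1$. We prove that the maps fitting the pair depend on exactly $m$ free complex parameters, and that at most $n^{n-2}$ maps share the same parameters. This bound is attained, and we find the exact maximum for every sign pattern. When $m=0$, the maximum is the number of noncrossing trees with a degree sequence read from the signs. The largest finite ambiguity grows exponentially in $n$, with a base strictly greater than $2$ and at most $3\sqrt3/2$. A Morse input identifies every DtN map if and only if $n=1$, and in that case we prove an optimal stability estimate. Two random point-source pairs almost surely identify the map.

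## 1 Introduction

Ling, Ying and Zhou [1] learn the DtN map of a planar domain after pulling it back to the circle by a boundary parameterization $X$. They write it as
$$\Lambda_X=2\mathcal W_0+\mathcal R_X ,$$
where $2\mathcal W_0$ is the Fourier multiplier $|k|$, and fit the smoothing residual $\mathcal R_X$ with a low-rank network. Their training sets contain ten pairs $(f,\Lambda_Xf)$ per geometry. This is fewer than the rank of any of their models.

Ten pairs say little about a general linear operator. DtN maps, however, form a thin nonlinear family. This suggests the following question.

> If the geometry is withheld, how many DtN maps fit a single training pair, and how many pairs leave only one?

We answer it by regarding the pair as a closed plane curve and each fitting operator as a branched disk bounded by that curve. Sweeping the disk by vertical lines turns it into a sequence of matchings. These sequences can be sorted, without loss of information, into factorizations of a cyclic permutation. The resulting bound does not depend on the number of self-intersections of the curve, and it is always attained.

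Our contributions are the following.

1. We determine the exact worst-case ambiguity left by one pair, for every sign pattern (Theorem 5.1).
2. In the finite case we identify this number with a count of noncrossing trees. We show that its maximum grows exponentially faster than the binomial count given by the natural examples (Theorem 5.2).
3. We characterize the Morse inputs that identify every operator, prove optimal stability for them, and show that two pairs of the kind sampled in [1] suffice almost surely (Theorems 5.3 and 5.4).

These are identifiability results for the Laplace equation on smooth simply connected domains. They make no claim about the training of a particular network.

## 2 Related Work

**Recovering Operators from Few Queries.** Matrix probing has been used to compress DtN maps [2]. Elliptic solution operators can be approximated from a number of queries polylogarithmic in the inverse accuracy [3, 4]. Here we study exact identification from one or two pairs.

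**The Two-Dimensional Calderón Problem.** The full DtN map determines a surface up to conformal equivalence [5, 6]. Recent algorithms for the simply connected case appear in [7, 8]. Henkin and Michel [9] showed that three suitably generic pairs suffice, for surfaces of any genus. Their work builds on the theory of boundaries of analytic varieties [10, 11]. The residue argument in our two-pair theorem comes from that circle of ideas; we add the verification of its hypothesis for random point sources. Our main results concern one pair, where uniqueness can fail.

**Disks Bounded by a Plane Curve.** Titus [12] characterized the generic curves that bound branched disks. Blank gave a procedure for listing the immersed disks bounded by a given curve, and Milnor found a curve bounding two; see [13]. Joining copies of that example gives exponentially many. Branched and algorithmic versions are in [14–16], and nonsingular extensions of a boundary germ are studied in [17]. To our knowledge, sharp bounds in terms of the extrema of one coordinate have not appeared.

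Several ingredients below are classical:

- the index formula for critical points [18];
- the univalence criterion behind the case $n=1$ [19];
- the number $n^{n-2}$ of minimal factorizations of a cycle [20], and its role in counting polynomials with given critical values [21].

Our sorting step is modeled on the commutation of induction and restriction for symmetric groups, as in [22].

## 3 Background

### 3.1 Parameterized Dirichlet-to-Neumann Maps

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *geometry* is a smooth, injective, counterclockwise map $X:\mathbb T\to\mathbb C$ with $X'\ne0$. It bounds a domain $\Omega_X$. For smooth real $f$, let $u$ be harmonic in $\Omega_X$ with $u\circ X=f$, and set
$$\Lambda_Xf=|X'|\,(\partial_{\boldsymbol n}u)\circ X .$$
This is the operator $\breve\Lambda_{\boldsymbol X}$ of [1]. It is symmetric, and $\int_{\mathbb T}f\,\Lambda_Xf=\int_{\Omega_X}|\nabla u|^2$. Inequalities between operators refer to these quadratic forms.

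Let $\mathcal M$ be the set of all operators $\Lambda_X$. The operators that fit a *Cauchy pair* $(f,g)$ form the set
$$\mathcal C(f,g)=\{\Lambda\in\mathcal M:\ \Lambda f=g\}.$$
We count operators, not the geometries that represent them. We always assume $\int_{\mathbb T}g=0$, which is necessary for $\mathcal C(f,g)\ne\emptyset$.

### 3.2 Conformal Invariance

The *Cauchy curve* of the pair is
$$\gamma(s)=f(s)+i\int_0^sg(t)\,dt .$$
The following standard facts are proved in Appendix A.

**Lemma 3.1.**

(a) $\Lambda_Xf=g$ if and only if $\gamma=F\circ X$ for a function $F$ holomorphic in $\Omega_X$ and smooth on its closure.

(b) $\Lambda_X=\Lambda_Y$ if and only if $Y=\Psi\circ X$ for a function $\Psi$ holomorphic in $\Omega_X$ and continuous on its closure. Such a $\Psi$ maps $\Omega_X$ conformally onto $\Omega_Y$.

(c) Every element of $\mathcal M$ is represented by a star-shaped geometry $Y(s)=r(s)e^{is}$.

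(d) If a bi-Lipschitz $K$-quasiconformal homeomorphism $\Psi:\overline{\Omega}_X\to\overline{\Omega}_Y$ satisfies $\Psi\circ X=Y$, then $K^{-1}\Lambda_X\le\Lambda_Y\le K\Lambda_X$.

By (c), all our examples can be realized by smooth star-shaped domains in the polar parameterization used in [1].

## 4 Proposed Method

### 4.1 Signs and Critical Values

Call $(f,g)$ *regular* if $f$ is a Morse function and $g\ne0$ at every critical point of $f$. List the minima $z_i$ and maxima $y_i$ of $f$ in cyclic order as $z_1,y_1,\dots,z_n,y_n$. Give each extremum $e$ the sign
$$\varepsilon(e)=\operatorname{sgn}\big(-f''(e)g(e)\big).$$
Thus a maximum is positive when $g>0$, and a minimum is positive when $g<0$. Put
$$m=n-1-\#\{e:\varepsilon(e)=-1\}. \tag{1}$$

Let $\Lambda_X\in\mathcal C(f,g)$, and let $F$ be as in Lemma 3.1(a). The tangent of $\gamma$ is vertical exactly at the extrema, and $\varepsilon$ is the sign of the curvature there. Hence $\gamma'$ has winding number $\frac12\sum_e\varepsilon(e)=m+1$. Since $\gamma'=(F'\circ X)X'$, the argument principle shows that $F'$ has exactly $m$ zeros.

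Let $w(\Lambda_X)\in\operatorname{Sym}^m\mathbb C$ be the unordered list of critical values of $F$, with multiplicity. By Lemma 3.1(b), it depends only on the operator and the pair. These are our $m$ parameters.

### 4.2 Two Counting Functions

Let $S=\{i:\varepsilon(z_i)=1\}$ and $S'=\{i:\varepsilon(y_i)=1\}$. A permutation of $\{1,\dots,n\}$ is *$S$-rooted* if each of its cycles contains exactly one element of $S$. Let $c$ be the cycle $i\mapsto i+1 \pmod n$. For $m\ge0$, define $H(\varepsilon)$ as the number of factorizations
$$c=\sigma\,t_1\cdots t_m\,\rho, \tag{2}$$
where $\sigma$ is $S$-rooted, $\rho$ is $S'$-rooted, and the $t_j$ are transpositions.

The extrema cut $\mathbb T$ into $2n$ arcs, which we call *strands*. If $m=0$, there are $n+1$ positive extrema. Let $d_0,\dots,d_n$ be the numbers of strands between consecutive positive extrema. Every sequence of $n+1$ positive integers with sum $2n$ arises in this way.

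Place points $0,\dots,n$ in order on a circle. Let $T(d)$ be the number of trees on these points, drawn with noncrossing chords, in which point $j$ has degree $d_j$.

## 5 Theoretical Analysis

The first two theorems describe the ambiguity left by one pair. The other two give conditions under which it disappears. Proofs are in Appendices B–D.

**Theorem 5.1 (Sharp ambiguity of one pair).** Let $(f,g)$ be regular, with sign pattern $\varepsilon$, and suppose $\mathcal C(f,g)\neq\emptyset$. Then the map
$$w:\mathcal C(f,g)\to\operatorname{Sym}^m\mathbb C$$
has open image, and each fiber has at most $H(\varepsilon)$ elements.

For every sign pattern with $m\ge0$, some regular pair with that pattern has a fiber with exactly $H(\varepsilon)$ elements. Moreover,
$$H(\varepsilon)\le n^{n-2},$$
with equality when all signs are positive.

In particular, a nonempty $\mathcal C(f,g)$ is finite exactly when $m=0$. This can be checked from $2n$ signs.

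**Theorem 5.2 (The finite case).** If $m=0$, then $H(\varepsilon)=T(d)$. Hence the largest finite value of $\#\mathcal C(f,g)$, over regular pairs with $n$ maxima, is
$$M(n)=\max_dT(d).$$
We have $M(1)=M(2)=1$ and $M(3)=2$. With $R=\lfloor(n-1)/2\rfloor$,
$$\binom{n-1}{R}\le M(n)\le2\binom{n+R}{n}. \tag{3}$$
The limit of $M(n)^{1/n}$ exists and satisfies
$$2<\lim_{n\to\infty}M(n)^{1/n}\le\frac{3\sqrt3}{2}. \tag{4}$$

Equivalently, $M(n)$ is the largest number of inequivalent immersed disks bounded by a closed curve with exactly $2n$ vertical tangents, all nondegenerate. The lower bound in (3) counts the ways to interleave slits entering a rectangle from opposite sides. The strict inequality in (4) shows that this construction is exponentially far from optimal.

**Theorem 5.3 (Identifying inputs and stability).** Let $f$ be a Morse function with $n$ maxima. The map $\Lambda\mapsto\Lambda f$ is injective on $\mathcal M$ if and only if $n=1$.

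Suppose $n=1$, and let $\Lambda,\widetilde\Lambda\in\mathcal M$. The Cauchy curve $\gamma$ of $(f,\Lambda f)$ is a geometry, and $\Lambda=\Lambda_\gamma$. If
$$\eta:=\sup_{s\ne t}\frac{\big|\int_s^t(\widetilde\Lambda f-\Lambda f)\big|}{|\gamma(s)-\gamma(t)|}<1,$$
then
$$(1-\eta)\Lambda\le\widetilde\Lambda\le(1-\eta)^{-1}\Lambda. \tag{5}$$
Both constants are optimal.

Thus the single function $\mathcal R_X\cos$ determines the whole residual. For a predictor whose output is itself a DtN map, the error on this one input controls the relative energy error on every input.

**Theorem 5.4 (Two random pairs).** Fix a geometry $X$. Draw two independent fields of the form
$$u(z)=\sum_{j=1}^Jc_j\log|z-a_j|,\qquad J\ge1,\quad c_j\in\mathbb R\setminus\{0\},\quad a_j\notin\overline\Omega_X .$$
Assume that, given $J$ and the coefficients, the sources $a_j$ have a joint density. Then almost surely $\Lambda_X$ is the only element of $\mathcal M$ that fits both Cauchy pairs.

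## 6 Examples

All examples are exact.

**Three Maxima.** Evaluating (2) for $n=3$ gives the following table.

| Negative extrema | Parameters $m$ | Largest fiber |
|---|---|---|
| none | 2 | 3 |
| one | 1 | 2 |
| two, opposite in the cyclic order | 0 | 2 |
| two, not opposite | 0 | 1 |

**Infinitely Many Pairs Can Fail.** For $|w|<1$, put $B_w(z)=(z^2+w)/(1+\bar wz^2)$. Parameterize the unit circle so that $B_w(X(s))=e^{2is}$. Applying Lemma 3.1(a) to complex multiples of the powers of $B_w$ shows that $\mathcal R_X$ vanishes on every even Fourier mode. The operators are nevertheless distinct for distinct $w$, since $w$ is the critical value associated with $f=\cos2s$.

**One Random Pair Can Fail.** Suppose $0\in\Omega_X$. Two equal charges at $\pm a$ produce a nondegenerate critical point at the origin, which persists under small changes of the charges and their positions. By Remark A.2, the resulting pair fits uncountably many operators. For any sampling law that gives positive probability to such configurations, the number two in Theorem 5.4 is optimal.

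## 7 Conclusion

One regular Cauchy pair reduces the infinite-dimensional family of planar DtN maps to at most $n-1$ complex parameters and a finite choice. We have determined the worst-case size of that choice for each sign pattern. One well-chosen input, or two random ones, removes the ambiguity.

We have not determined the value of the limit in (4). The Helmholtz version of the question also remains open, since our proofs use harmonic conjugation.

## References

[1] S. Ling, W. Ying, H. Zhou. Principal-part decomposition for neural operator learning of Dirichlet-to-Neumann maps. arXiv:2606.25952, 2026.

[2] R. Bélanger-Rioux. Compressed absorbing boundary conditions for the Helmholtz equation. arXiv:1408.3144, 2014.

[3] N. Boullé, D. Halikias, A. Townsend. Elliptic PDE learning is provably data-efficient. *Proc. Natl. Acad. Sci. USA* 120, 2023.

[4] F. Schäfer, H. Owhadi. Sparse recovery of elliptic solvers from matrix-vector products. *SIAM J. Sci. Comput.* 46, 2024.

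[5] M. Lassas, G. Uhlmann. On determining a Riemannian manifold from the Dirichlet-to-Neumann map. *Ann. Sci. École Norm. Sup.* 34, 2001.

[6] M. I. Belishev. The Calderon problem for two-dimensional manifolds by the BC-method. *SIAM J. Math. Anal.* 35, 2003.

[7] V. A. Sharafutdinov, K. V. Storozhuk. Numerical solution of the two-dimensional Calderon problem for domains close to a disk. arXiv:2602.08662, 2026.

[8] S. Gohri, V. Sharafutdinov. Numerical solution of the two-dimensional Calderón problem based on the Hilbert transform of a planar domain. arXiv:2606.14137, 2026.

[9] G. Henkin, V. Michel. On the explicit reconstruction of a Riemann surface from its Dirichlet–Neumann operator. *Geom. Funct. Anal.* 17, 2007.

[10] J. Wermer. The hull of a curve in $\mathbb C^n$. *Ann. of Math.* 68, 1958.

[11] F. R. Harvey, H. B. Lawson. On boundaries of complex analytic varieties, I. *Ann. of Math.* 102, 1975.

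[12] C. J. Titus. The combinatorial topology of analytic functions on the boundary of a disk. *Acta Math.* 106, 1961.

[13] V. Poénaru. Extension des immersions en codimension 1 (d'après Samuel Blank). *Séminaire Bourbaki*, exposé 342, 1968.

[14] C. L. Ezell, M. L. Marx. Branched extensions of curves in orientable surfaces. *Trans. Amer. Math. Soc.* 259, 1980.

[15] P. W. Shor, C. J. Van Wyk. Detecting and decomposing self-overlapping curves. *Comput. Geom.* 2, 1992.

[16] D. Eppstein, E. Mumford. Self-overlapping curves revisited. *Proc. SODA*, 2009.

[17] S. Blank, F. Laudenbach. Extension à une variété de dimension 2 d'un germe de fonction donné le long du bord. *C. R. Acad. Sci. Paris* 270, 1970.

[18] M. Morse. *Topological Methods in the Theory of Functions of a Complex Variable*. Princeton, 1947.

[19] M. S. Robertson. Analytic functions star-like in one direction. *Amer. J. Math.* 58, 1936.

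[20] J. Dénes. The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* 4, 1959.

[21] S. K. Lando, A. K. Zvonkin. *Graphs on Surfaces and Their Applications*. Springer, 2004.

[22] M. Khovanov. Heisenberg algebra and a graphical calculus. *Fund. Math.* 225, 2014.

## Appendix A. Conformal Preliminaries

We use three classical results.

- **Uniformization.** Every smooth Riemannian metric on an oriented closed disk is conformal to the Euclidean unit disk by an orientation-preserving diffeomorphism, smooth up to the boundary.
- **Critical values of polynomials** [21, §5.1]. For $k\ge2$, the map sending $\zeta^k+a_{k-2}\zeta^{k-2}+\dots+a_0$ to its unordered critical values is proper and onto $\operatorname{Sym}^{k-1}\mathbb C$. Only $\zeta^k$ has all critical values zero.
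- **Dénes' theorem** [20]. An $n$-cycle has exactly $n^{n-2}$ ordered factorizations into $n-1$ transpositions.

*Proof of Lemma 3.1.* If $v$ is a harmonic conjugate of $u$, the Cauchy–Riemann equations give $(v\circ X)'=\Lambda_Xf$. This proves (a).

If $Y=\Psi\circ X$ as in (b), the argument principle shows that $\Psi$ is conformal onto $\Omega_Y$. It preserves Dirichlet energy, so the operators agree. Conversely, suppose the operators agree. Then $\Lambda_X(\operatorname{Re}Y)=(\operatorname{Im}Y)'$, and (a) supplies $\Psi$ after adding a constant.

For (c), uniformization lets us take $X=e^{i\phi(s)}$. Choose $Q$ holomorphic in the unit disk and smooth on its closure, with $\operatorname{Im}Q(e^{i\phi(s)})=s-\phi(s)$. Then $Y=Xe^{Q(X)}$ has the form $r(s)e^{is}$ with $r>0$, and (b) applies.

Finally, a $K$-quasiconformal change of variables distorts Dirichlet energy by at most a factor $K$. Dirichlet's principle gives (d). ∎

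**Lemma A.1 (Perturbation).** Let $(f,g)$ be regular, $\Lambda\in\mathcal C(f,g)$, and $K>1$. Suppose that $\tilde f$ is smooth and sufficiently $C^2$-close to $f$, and that $\tilde w$ is sufficiently close to $w(\Lambda)$. Then some $\widetilde\Lambda\in\mathcal C(\tilde f,g)$ satisfies
$$w(\widetilde\Lambda)=\tilde w,\qquad K^{-1}\Lambda\le\widetilde\Lambda\le K\Lambda .$$

*Proof.* Write $\Lambda=\Lambda_X$ and $\gamma=F\circ X$. Near each critical point choose a holomorphic coordinate in which $F=w_0+\zeta^k$. There is a polynomial $P$ close to $\zeta^k$ such that $w_0+P$ has the corresponding $k-1$ entries of $\tilde w$ as critical values. Add $\chi\,(P-\zeta^k)$ to $F$, where $\chi$ is a fixed cutoff equal to one near $\zeta=0$. Also add a $C^1$-small extension of $(\tilde f-f)\circ X^{-1}$, supported in a fixed boundary collar where $F'\ne0$.

The new map $\widetilde F$ is holomorphic outside the collar and finitely many fixed annuli. On those sets, $|F'|$ is bounded below and $\widetilde F-F$ is $C^1$-small. Hence the Beltrami coefficient of $\widetilde F$, extended by zero elsewhere, is smooth and uniformly small.

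Uniformization gives a diffeomorphism $\Psi$ onto the closed unit disk with this Beltrami coefficient. The function $\widetilde F\circ\Psi^{-1}$ is holomorphic and has critical values $\tilde w$. Take $\widetilde\Lambda=\Lambda_{\Psi\circ X}$ and apply Lemma 3.1(a) and (d). ∎

**Remark A.2.** The modification at a single interior critical point does not require regularity of the pair. It produces uncountably many critical values, while each nonconstant $F$ has only countably many. So if $f$ is nonconstant and its harmonic extension to $\Omega_X$ has an interior critical point, then $\mathcal C(f,\Lambda_Xf)$ is uncountable.

## Appendix B. Proof of Theorem 5.1

Openness of the image follows from Lemma A.1 with $\tilde f=f$.

The same lemma reduces the upper bound to a generic case. Given finitely many distinct operators in one fiber, choose $K$ so close to one that their perturbations remain distinct. The sign pattern is stable under small $C^2$ changes of $f$. We may therefore assume that the $2n$ extreme values of $f$ and the $m$ numbers $\operatorname{Re}w_j$ are pairwise distinct. Call these numbers the *event levels*.

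### B.1 Histories

A strand is *rising* if $f'>0$ on it and *falling* otherwise. It is *live* at level $x$ if $f$ takes the value $x$ on it. Each extremum $e$ has one adjacent rising strand $p_e$ and one adjacent falling strand $q_e$. A *state* is a bijection from the live rising strands to the live falling strands.

Suppose a state $\mu$ involves $p_e$ and $q_e$. Define the *deletion* $\partial_e\mu$ as follows.

- If $\mu(p_e)=q_e$, remove that pair.
- Otherwise replace the pairs $(p,q_e)$ and $(p_e,q)$ by $(p,q)$.

Say that $\mu$ *fits* $e$ if the first case occurs and $e$ is positive, or the second occurs and $e$ is negative.

The *events* are the $2n$ extrema and $m$ saddles. Consider any ordering of them in which each minimum precedes its neighboring maxima. A strand is then live between its two endpoint events. A *history* is a sequence of states, beginning and ending with the empty state, that obeys these rules.

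- At a minimum $e$, the later state $\mu$ fits $e$, and the earlier state is $\partial_e\mu$.
- At a maximum $e$, the earlier state $\mu$ fits $e$, and the later state is $\partial_e\mu$.
- At a saddle, the state is composed with a transposition of two live rising strands.

Every operator in the fiber gives a history, with events ordered by level. To see this, write $F=u+iv$. At a non-event level $x$, the set $\{u=x\}$ is a compact one-dimensional manifold, and $v$ is strictly monotone along each component. The components are therefore arcs that $F$ maps onto vertical segments. Since $F$ preserves orientation, each arc has its lower end on a rising strand and its upper end on a falling strand. This defines a state, which is constant between event levels.

Near an extremum, $F$ is a diffeomorphism onto the region to the left of $\gamma$. At a positive minimum, a new arc $(p_e,q_e)$ appears. At a negative minimum, an arc $(p,q)$ touches the boundary and splits into $(p,q_e)$ and $(p_e,q)$. Maxima reverse these changes.

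At a saddle, the local form $F=w_j+\zeta^2$ shows that two arcs exchange their upper ends. The two arcs are distinct, because $v$ takes the value $\operatorname{Im}w_j$ on both local branches. Thus all three rules hold. By Lemma 3.1(b), the history depends only on the operator.

### B.2 The History Determines the Operator

**Lemma B.1.** Two operators in the same fiber with the same history are equal.

*Proof.* Let $\gamma=F_X\circ X=F_Y\circ Y$. For a non-extremal $s$, follow the level curve from $X(s)$ into $\Omega_X$ until it first meets the boundary or a critical point. Call this path the *ray of $s$*.

Its image is a vertical segment starting at $\gamma(s)$, and the history determines the other endpoint. If an event at level $f(s)$ changes the partner of the strand of $s$, that endpoint is the corresponding $\gamma(e)$ or $w_j$. Otherwise it is the point of $\gamma$ at level $f(s)$ on the partner strand. The rays of $s$ in $\Omega_X$ and $\Omega_Y$ therefore have the same image.

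Every noncritical interior point lies on a ray. Indeed, its level contains at most one event point. Since $v$ is monotone, that point can be reached in at most one of the two directions along the level curve.

Define $\Psi$ by mapping the ray of $s$ in $\Omega_X$ to the ray of $s$ in $\Omega_Y$, so that $F_Y\circ\Psi=F_X$. If a noncritical interior point lies on two rays, they start at partner points and traverse the same arc. The two definitions then agree.

Let $z$ be either $X(s)$ or a noncritical interior point on its ray. The map $F_X$ is injective and has invertible derivative on the compact piece of ray from $X(s)$ to $z$. It therefore maps a neighborhood of that piece diffeomorphically onto a thin vertical strip, bounded at one end by $\gamma$. The same holds for $F_Y$. Vertical segments in the strip lift to initial pieces of the rays of nearby parameters. Hence, near $z$, the map $\Psi$ equals a local branch of $F_Y^{-1}\circ F_X$.

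So $\Psi$ is bounded and holomorphic away from finitely many interior points, which are removable. Its boundary values are $Y\circ X^{-1}$, except possibly at the extrema. It is therefore the harmonic extension of this continuous function, and is continuous on the closure. Lemma 3.1(b) finishes the proof. ∎

### B.3 Sorting the Events

**Lemma B.2.** The number of histories does not decrease when two consecutive events are interchanged in any of the following ways:
$$(\max,\min)\to(\min,\max),\qquad(\text{saddle},\min)\to(\min,\text{saddle}),\qquad(\max,\text{saddle})\to(\text{saddle},\max).$$

*Proof.* Let $\mu,\kappa,\nu$ be the states before, between and after the two events. In each case, $\kappa$ is a deletion of $\mu$ or of $\nu$, so it can be recovered from the other states. It suffices to find one valid replacement $\lambda$ for $\kappa$.

Suppose a maximum $y$ is followed by a minimum $z$. They are not neighbors, so their four strands are distinct. We have $\kappa=\partial_y\mu=\partial_z\nu$. Thus $\mu$ arises from $\kappa$ by inserting the strands of $y$, either as a new pair or by splitting an old pair. Likewise, $\nu$ arises by inserting the strands of $z$.

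Let $\lambda$ be the result of both insertions. If both split the same pair $(p,q)$, replace it by
$$(p,q_y),\quad(p_y,q_z),\quad(p_z,q).$$
In all cases $\lambda$ fits both extrema, $\partial_z\lambda=\mu$, and $\partial_y\lambda=\nu$.

Next, suppose a saddle is followed by a minimum $z$. Write $\mu=\kappa\circ t$, where the transposition $t$ does not move $p_z$, and set $\lambda=\nu\circ t$. Then $\lambda(p_z)=\nu(p_z)$, so $\lambda$ fits $z$. Also $\partial_z\lambda=(\partial_z\nu)\circ t=\mu$.

The third case is the second one read backward. ∎

Repeated interchanges put all minima first, then all saddles, then all maxima. A history for this order is determined by its states $\mu^0,\dots,\mu^m$ in which every strand is live, since all other states are obtained by deletions.

Give the label $i$ to the rising strand from $z_i$ to $y_i$, and also to the falling strand from $y_{i-1}$ to $z_i$. Then $z_i$ has strands $(i,i)$, the maximum $y_i$ has strands $(i,i+1)$, and each $\mu^j$ is a permutation.

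Deleting $z_i$ removes $i$ from its cycle in $\sigma=\mu^0$. In each cycle, only the last element deleted is a fixed point at the time of deletion. The fitting rule therefore forces $\sigma$ to be $S$-rooted. The same argument for the maxima shows that $c^{-1}\mu^m$ is $S'$-rooted, and so is its inverse $\rho$.

Writing $\mu^j=\mu^{j-1}t_j$ gives (2). Together with Lemmas B.1 and B.2, this proves that a fiber has at most $H(\varepsilon)$ elements.

We record a converse. Suppose the events are in the order
$$\text{positive minima, negative minima, saddles, negative maxima, positive maxima.} \tag{6}$$
Then, working outward from the middle states, negative extrema are deleted first. None is a fixed point when deleted, because its cycle still contains a root. Afterwards all roots are fixed. Hence every factorization (2) gives a history, and there are exactly $H(\varepsilon)$ histories.

### B.4 Attaining the Bound

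Fix $\varepsilon$ with $m\ge0$. Choose a Morse function $f$ with an extremum at $s=0$, all minima below $-1$, and all maxima above $1$. Choose distinct $w_1,\dots,w_m\in(-1,1)$. Arrange that the extreme values are distinct and the events have the order (6).

Let $\theta:\mathbb T\to[-1,1]$ be smooth, equal to $-1$ near each negative extremum, and equal to $1$ outside small neighborhoods of these points. Put
$$v=-\theta f',\qquad g=v',\qquad\gamma=f+iv .$$
At an extremum, $-f''g=\theta(f'')^2$. The pair is therefore regular with pattern $\varepsilon$.

Write $v_p(x)$ for the value of $v$ at level $x$ on strand $p$. Away from the chosen neighborhoods, $v$ is negative on rising strands and positive on falling ones. At levels close to that of a negative extremum $e$, the values of $v$ on $p_e,q_e$ are small, while those on the other live strands are bounded away from zero.

If the neighborhoods are small enough, it follows that
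$$v_p(x)<v_q(x) \tag{7}$$
for all live rising $p$ and falling $q$, with one type of exception. The exception is the pair $(p_e,q_e)$ of a negative extremum, in the interval between event levels adjacent to $f(e)$. The fitting rule excludes that pair in that interval.

Take any history. For each interval $[x_0,x_1]$ between consecutive event levels and each pair $(p,q)$ in its state, take a separate copy of
$$\{x+iy:\ x_0\le x\le x_1,\ v_p(x)\le y\le v_q(x)\}.$$
These are topological disks by (7). Glue their vertical edges, preserving $x+iy$, as follows.

- For a pair unaffected by the event, glue the two corresponding edges.
- At a positive extremum, the edge is a point and nothing is glued.
- At a negative extremum, glue the edge $[v_p,v_q]$ to the two edges $[v_p,0]$ and $[0,v_q]$.
- At a saddle, cut the four edges at height zero. Glue lower halves with the same rising strand, and upper halves with the same falling strand.

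We obtain a compact oriented surface $\Sigma$ and a map $F:\Sigma\to\mathbb C$. It is a local diffeomorphism except for one simple branch point over each $w_j$. The boundary of $\Sigma$ is one smooth circle, on which $F=\gamma$. Every component meets the boundary, so $\Sigma$ is connected.

Sweep $\Sigma$ by increasing $\operatorname{Re}F$. The Euler characteristic of the sublevel set increases by one at each positive minimum. It decreases by one at each negative maximum and each saddle, and is otherwise unchanged. By (1),
$$\chi(\Sigma)=n-\#\{e:\varepsilon(e)=-1\}-m=1 .$$
Thus $\Sigma$ is a disk. Give it the complex structure that makes $F$ holomorphic, and uniformize. The result is an operator in the prescribed fiber, with the prescribed history. Distinct histories give distinct operators, so the fiber has exactly $H(\varepsilon)$ elements.

Finally, an $S$-rooted permutation is a product of $n-|S|$ transpositions. Fix one such expression for each $\sigma$, and similarly for each $\rho$. Since $(n-|S|)+m+(n-|S'|)=n-1$, this injects the factorizations (2) into those counted by Dénes' theorem. If all signs are positive, then $\sigma=\rho=\mathrm{id}$ and the injection is a bijection. This completes the proof of Theorem 5.1. ∎

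## Appendix C. Proof of Theorem 5.2

### C.1 From Factorizations to Trees

Let $m=0$. A factorization $c=\sigma\rho$ pairs rising strand $i$ with falling strand $\sigma(i)$. Attach an untwisted band to a disk for each pair. The boundary components of the resulting surface are the cycles of $\sigma$ and of $\rho$.

By Euler's formula, there are $n+1$ such cycles exactly when the surface has genus zero, that is, when the pairing is noncrossing. If we then draw the pairs as chords of a disk, the cycles list the extrema in its $n+1$ regions. Since $|S|+|S'|=n+1$, we conclude:

> $H(\varepsilon)$ counts the noncrossing pairings of the strands with exactly one positive extremum in each region.

Contract each run of strands between consecutive positive extrema to a point. A noncrossing pairing becomes a plane multigraph with $n+1$ vertices on a circle, $n$ edges, and degrees $d_j$. The regions without a positive extremum become its bounded faces.

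Thus every region contains a positive extremum, and hence exactly one, if and only if the graph has no cycle. With $n+1$ vertices and $n$ edges, this means that it is a tree. Conversely, separating the edges at each vertex of a noncrossing tree recovers a unique pairing. Hence $H(\varepsilon)=T(d)$.

Suppose two degrees equal $1$ and the others equal $2$. The tree is then a path with given endpoints. It is noncrossing exactly when it visits the points on each of the two intervening arcs in order. If these arcs contain $a$ and $b$ points, there are $\binom{a+b}{a}$ such paths. This proves the lower bound in (3).

Trees with at most three edges are paths or stars, which gives the stated values for $n\le3$.

### C.2 The Upper Bound

Number the strands $1,\dots,2n$ consecutively. Put $h(1)=0$, and let $h(j+1)-h(j)$ be the sign of the extremum between strands $j$ and $j+1$.

In a pairing counted above, a chord $(j,j')$ with $j'-j=2r-1>0$ encloses $r$ regions. It therefore encloses $r$ positive and $r-1$ negative extrema, so
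$$h(j')=h(j)+1 .$$
Call $h(j)$ the *height* of the chord. Its *parent*, if there is one, is the smallest chord enclosing it. Let $r_+$ and $r_-$ count the chords whose height is, respectively, one more and one less than that of their parent. Then $r_++r_-\le n-1$.

Scan the strands from left to right. Strand $j$ can close the innermost open chord only if that chord has height $h(j)-1$. Whenever this holds, record whether the strand closes that chord or opens a new one. At all other times it must open a chord.

The record determines the pairing. It has $n$ closings and $r_+$ openings, and it ends with a closing. Padding it with openings shows that at most $\binom{n+R}{n}$ pairings have $r_+\le R$. Scanning from right to left gives the same bound for $r_-\le R$. One of these two inequalities always holds, which proves (3).

Joining two noncrossing trees at a vertex, with their other vertices on consecutive arcs, shows that $M(n+n')\ge M(n)M(n')$. By Fekete's lemma,
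$$\lim_{n\to\infty}M(n)^{1/n}=\sup_nM(n)^{1/n}. \tag{8}$$
Stirling's formula and (3) bound this limit by $\sqrt{27/4}$.

### C.3 The Growth Rate Exceeds Two

By (8), it suffices to find one $n$ with $M(n)>2^n$.

**Weighted skeletons.** Consider two weighted noncrossing trees on $0,\dots,5$.

| Tree | Edges of weight 2 | Edges of weight 1 |
|---|---|---|
| $A$ | $01,\ 34$ | $02,\ 03,\ 35$ |
| $B$ | $05,\ 23$ | $03,\ 04,\ 13$ |

Both have degree sequence $(3,1,1,3,1,1)$. In both, the weighted distances between cyclically consecutive vertices are $(2,3,2,2,3,2)$.

Join $r$ trees, each a copy of $A$ or $B$, at their vertices $0$. This gives $2^r$ noncrossing *skeletons* with $k=5r$ edges and weights $\omega_e\in\{1,2\}$. They share one degree sequence and one sequence $Y_0,\dots,Y_k$ of weighted distances between consecutive vertices.

A skeleton divides the disk into $k+1$ faces. Face $j$ is bounded by the $j$th arc of the circle and a tree path of weight $Y_j$. The faces, with adjacency across edges, form a connected graph with $k$ edges, hence a tree. Color the faces alternately black and white, with face $0$ black.

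**Subdividing the edges.** Set $L=k^3$. For an integer $D$ with $|D|\le10k\sqrt L$, insert $LY_0+D$ new points on arc $0$ and $LY_j$ new points on each other arc $j$. Prescribe degree $2$ at every new point. The resulting degree sequence is independent of the skeleton. Its trees have
$$n_D=k+L\sum_jY_j+D$$
edges.

Fix a skeleton. Divide the new points on each arc into consecutive groups, one for each edge of its face, in the order in which those edges occur. Each edge $e$ receives $\alpha_e$ points from its black face and $\beta_e$ points from its white face.

Replace $e$ by a noncrossing path with the same endpoints through these points. There are $\binom{\alpha_e+\beta_e}{\alpha_e}$ choices. The convex hulls used for different edges have disjoint interiors, so the whole tree is noncrossing. The tree determines the skeleton, the groups and the paths.

**Choosing the groups.** Take integers $\delta_e$ with $|\delta_e|\le10\sqrt L$, and put $D=\sum_e\delta_e$. There is a unique integer solution of $\alpha_e-\beta_e=\delta_e$ with the prescribed total on each arc. It is found by working from the leaves of the tree of faces toward face $0$. The equation at face $0$ then holds automatically, because the black and white sums of the $Y_j$ are equal.

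The same induction gives
$$|\alpha_e-L\omega_e|,\ |\beta_e-L\omega_e|\le\sum_{e'}|\delta_{e'}|\le10k\sqrt L=o(L)$$
as $r\to\infty$. In particular, the group sizes are positive for large $r$. By Stirling's formula, uniformly in all choices,
$$2^{-1-\alpha_e-\beta_e}\binom{\alpha_e+\beta_e}{\alpha_e}=(1+o(1))\,\varphi_e(\delta_e),\qquad
\varphi_e(\delta)=\frac{e^{-\delta^2/(4L\omega_e)}}{\sqrt{4\pi L\omega_e}} .$$
The function $\varphi_e$ is a Gaussian density of variance at most $4L$. Its sum over the integers $|\delta|\le10\sqrt L$ exceeds $0.999$ for large $L$.

Now sum over all skeletons and all vectors $\delta$, using $n_D=\sum_e(1+\alpha_e+\beta_e)$. For large $r$,
$$\sum_{|D|\le10k\sqrt L}2^{-n_D}M(n_D)\ \ge\ 2^r(0.99)^{5r}\ \ge\ (1.9)^r .$$
The left side has only polynomially many terms in $r$. Hence one term exceeds $1$ when $r$ is large. This proves (4). ∎

## Appendix D. Proofs of the Identification Theorems

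### D.1 Proof of Theorem 5.3

Let $n=1$. By Hopf's lemma, the pair $(f,\Lambda f)$ is regular and both extrema are positive, so $m=0$. As in B.1, each intermediate level set is a single arc along which $v$ is strictly monotone. Hence $\gamma$ is injective. Its derivative has winding number one, so $\gamma$ is a geometry. Lemma 3.1(a) and (b) give $\Lambda=\Lambda_\gamma$, which proves injectivity.

Let $n\ge2$. Some regular value of $f$ is taken at least four times. We can therefore choose four points in cyclic order where $f$ takes the values $x+\delta,\ x-\delta,\ x+\delta,\ x-\delta$, with $\delta>0$.

Parameterize the unit circle so that most of each quadrant corresponds to a small neighborhood of one of these points. Then $f\circ X^{-1}$ is arbitrarily close in $L^1$ to the alternating step function. The harmonic extension of that step function has a nondegenerate critical point at the origin. This critical point persists, because $L^1$ convergence on the boundary gives locally uniform convergence of all derivatives. Remark A.2 shows that injectivity fails.

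For (5), let $\tilde\gamma$ be the Cauchy curve of $(f,\widetilde\Lambda f)$, so that $\widetilde\Lambda=\Lambda_{\tilde\gamma}$. The real function
$$\psi(\gamma(s))=\int_0^s(\widetilde\Lambda f-\Lambda f)$$
is $\eta$-Lipschitz. By McShane's extension formula, it extends to a real $\eta$-Lipschitz function on $\mathbb C$.

The map $\Psi(z)=z+i\psi(z)$ is a bi-Lipschitz homeomorphism of the plane with $\Psi\circ\gamma=\tilde\gamma$. Since $|\partial\psi|=|\bar\partial\psi|\le\eta/2$ almost everywhere, its dilatation satisfies
$$\frac{|1+i\partial\psi|+|\bar\partial\psi|}{|1+i\partial\psi|-|\bar\partial\psi|}\le\frac1{1-\eta}.$$
Lemma 3.1(d) gives (5).

For optimality, take $f=\cos s$ and compare the geometries $e^{is}$ and $\cos s+i(1-\eta)\sin s$. The supremum in the theorem equals $\eta$, and
$$\widetilde\Lambda\cos=(1-\eta)\Lambda\cos,\qquad\widetilde\Lambda\sin=(1-\eta)^{-1}\Lambda\sin .$$
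Both bounds in (5) are therefore attained. ∎

### D.2 Proof of Theorem 5.4

Write $\Omega=\Omega_X$. Let $F_1,F_2$ be the holomorphic functions of the two pairs, with Cauchy curves $\gamma_1,\gamma_2$. They extend holomorphically to a neighborhood of $\overline\Omega$ and are almost surely nonconstant. Put
$$F_j[z,z']=\frac{F_j(z)-F_j(z')}{z-z'},\qquad F_j[z,z]=F_j'(z).$$

**Step 1: almost surely these two functions have no common zero in $\partial\Omega\times\overline\Omega$.** Fix $F_1$, and let $Z_1$ be the zero set of $F_1[\cdot,\cdot]$ there. Only finitely many points of $Z_1$ have $F_1'(z')=0$. Near any other point of $Z_1$, the coordinate $z'$ is a holomorphic function of $z\in\partial\Omega$. So $Z_1$ lies in a countable union of smooth arcs and points.

Condition on all parameters of the second field except one source position $a$. Write $F_2=b\log(z-a)+G$, where $b\neq0$ and $G$ is fixed up to an additive constant. If $F_2[z,z']=0$ with $z\ne z'$, then
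$$\frac{z-a}{z'-a}=E:=e^{-(G(z)-G(z'))/b}\ne1,\qquad a=\frac{Ez'-z}{E-1}.$$
If $F_2[z,z]=0$, then $G'(z)\ne0$ and $a=z+b/G'(z)$. The bad positions $a$ thus lie in a countable union of smooth images of arcs and points. This set has area zero, which proves the claim.

**Step 2: this condition implies uniqueness.** By Step 1 and symmetry, the common zeros in $\overline\Omega\times\overline\Omega$ form a compact analytic subset of $\Omega\times\Omega$. Such a set is finite. Hence there is a finite set $N\subset\Omega$ such that $\mathbf F=(F_1,F_2)$ satisfies
$$\mathbf F'(z)\ne0,\qquad\mathbf F^{-1}(\mathbf F(z))\cap\overline\Omega=\{z\}\qquad\text{for }z\in\overline\Omega\setminus N. \tag{9}$$

Suppose $\Lambda_Y$ fits both pairs, and let $\widetilde{\mathbf F}=(\widetilde F_1,\widetilde F_2)$ be the corresponding map on $\overline\Omega_Y$. For $\zeta\notin\gamma_1(\mathbb T)$ and every integer $\ell\ge0$, the residue theorem gives
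$$\sum_{F_1(z)=\zeta}F_2(z)^\ell=\frac1{2\pi i}\int_{\mathbb T}\frac{\gamma_2^{\,\ell}\,\gamma_1'}{\gamma_1-\zeta}\,ds=\sum_{\widetilde F_1(z)=\zeta}\widetilde F_2(z)^\ell .$$
The sums run over $\Omega$ and $\Omega_Y$, with multiplicity. Power sums determine a finite multiset, so $\widetilde{\mathbf F}(z)\in\mathbf F(\Omega)$ whenever $\widetilde F_1(z)\notin\gamma_1(\mathbb T)$. Such points are dense, because $\widetilde F_1$ is open. Therefore $\widetilde{\mathbf F}(\overline\Omega_Y)\subset\mathbf F(\overline\Omega)$.

The set $\widetilde N=\widetilde{\mathbf F}^{-1}(\mathbf F(N))$ is closed, discrete in $\Omega_Y$, and disjoint from the boundary by (9). It is therefore finite. Outside $\widetilde N$, the map $\Psi=\mathbf F^{-1}\circ\widetilde{\mathbf F}$ is well defined, and it is continuous by compactness. Locally it equals $F_j^{-1}\circ\widetilde F_j$ for an index $j$ with $F_j'\ne0$, so it is holomorphic in the interior.

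Being bounded, $\Psi$ extends across $\widetilde N$. Since $\Psi\circ Y=X$, Lemma 3.1(b) gives $\Lambda_Y=\Lambda_X$. ∎
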